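# Few Agents Need to Speak: Near-Optimal Communication for Decentralized Nonconvex Finite-Max Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents holds a smooth, possibly nonconvex function on $\mathbb R^m$. The agents seek an $\varepsilon$-stationary point of the maximum of these functions, measured by near-active gradients. Given bounds on the smoothness, the initial gap and the gradients on a sublevel set, we construct a randomized method whose communication depends on $n$ only through logarithms. On a shared broadcast channel it takes $\widetilde O(\varepsilon^{-2})$ rounds, and all agents together transmit $\widetilde O(\varepsilon^{-3})$ vectors. On any time-varying directed network with a known bound $D$ on the dynamic diameter, it takes $\widetilde O(D\varepsilon^{-2})$ rounds with messages of $\widetilde O(m)$ bits. For algorithms with a limited number of local first-order queries, both orders are optimal up to logarithms. In the worst case over $n$ and $m$, $\Omega(\varepsilon^{-3})$ distinct agents must transmit and $\Omega(D\varepsilon^{-2})$ rounds are needed, whatever the message length.

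## 1 Introduction

Most decentralized methods minimize an average of local costs, and their basic operation is averaging over the whole network. When a system is judged by its worst member, as in fair learning or latency control, the appropriate model is

$$\min_{x\in\mathbb R^m}\ \Phi(x):=\max_{i\in\mathcal N}f_i(x),\qquad \mathcal N=\{1,\dots,n\},\tag{1.1}$$

where $f_i$ is smooth, possibly nonconvex, and known only to agent $i$.

Luo, Wang and Liu [1] recently solved (1.1) on a fixed undirected network by turning it into a regularized finite sum. Their method reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ iterations. Every agent transmits in every iteration, and the constants depend on $n$ and on the mixing matrix. They leave directed and time-varying networks open.

A maximum, however, is locally determined by the agents that nearly attain it. This raises two questions. How many agents have to speak at all? Can (1.1) be solved quickly on networks where averaging is provably slow? Both are delicate, because all $n$ agents may be nearly active at once, and the nearly active set keeps changing along a nonconvex descent path.

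### 1.1 Related works

The prox-linear method [2] handles (1.1) in $O(\varepsilon^{-2})$ iterations, but each subproblem involves all $n$ gradients. Viewing (1.1) as a generic nonconvex-concave minimax problem is more expensive. For that class, the optimal deterministic first-order complexity of game stationarity is $\Theta(\varepsilon^{-5/2})$ [3]. Compression for (1.1) in the presence of a server is studied in [4].

On time-varying directed networks, push-sum methods [5] require knowledge of the out-degrees. Liang, Song and Yuan [6] remove this requirement for finite sums, using messages of $O(m+n)$ numbers. Accurate sums cannot avoid a dependence on $n$. With $B$-bit messages, counting the agents to relative error $\gamma$ takes $\Omega(\min\{n,\gamma^{-2}\}/B)$ rounds, even in directed networks of diameter two [7].

For convex problems, a few constraints determine the solution. This fact underlies Clarkson's algorithm [8], constraints consensus on time-varying digraphs [9], and the scenario approach [10]. It fails without convexity, where scenario theory instead measures the number of relevant constraints after the fact [11].

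Several of our tools are borrowed.

- The stability of exponential weights on small balls is exploited in [12].
- Karmarkar, O'Carroll and Sidford [13] solve matrix games by regularizing toward several past iterates and by learning a matrix from failed steps. Our anchors and our linear solver adapt these two ideas, the latter through the potential of Byrd and Nocedal [14].
- Tree-structured gradient estimators appear in [15], and sampled Hessians in [16].
- The tail bound for exponential shifts at a fixed point is from [17].
- Packets that carry their own coefficients come from network coding [18].
- Our round lower bound follows the chain and splitting techniques of [19, 20].

### 1.2 Contributions

Let $L$, $G$ and $\Delta$ be known bounds on the smoothness, the gradients and the initial gap. Let $\delta\le\Delta$ be the activity tolerance and $\varepsilon\le G$ the gradient tolerance. The criterion of [1] is the case $\delta=\varepsilon$. Put

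$$K:=\max\Big\{\frac{L\Delta}{\varepsilon^2},\ \frac{G\Delta}{\delta\varepsilon}\Big\}.\tag{1.2}$$

We first determine how many agents must speak. On a broadcast channel, our method succeeds with high probability in $\widetilde O(K)$ rounds with $\widetilde O(KG/\varepsilon)$ transmitted vectors in total (Theorem 4.6). Conversely, $\Omega(G^2\Delta/(\delta\varepsilon^2))$ distinct agents must transmit when $n$ and $m$ are of that order (Theorem 5.2). This lower bound allows randomization, messages of any length and exponentially many local queries. It requires $\delta\gtrsim\varepsilon^2/L$ and $\delta\lesssim\Delta\lesssim\delta G^2/\varepsilon^2$. If also $\delta\le G\varepsilon/L$, the two bounds agree in every parameter up to logarithms. For $\delta=\varepsilon\to0$, the answer is $\widetilde\Theta(\varepsilon^{-3})$.

We then treat directed and time-varying networks. A second implementation of the same method takes $\widetilde O(DK)$ rounds with $\widetilde O(m)$-bit messages on every graph sequence whose dynamic diameter is at most a known $D$ (Theorem 4.7). It needs neither mixing matrices nor out-degrees, and the graphs may be chosen adversarially. The key is that small random offsets leave only $\widetilde O(m)$ agents near the maximum, simultaneously at all points that the method can visit. For $\delta=\varepsilon\to0$, the resulting order $D\varepsilon^{-2}$ is optimal in high dimension (Theorem 5.3).

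As a by-product, we obtain an a priori guarantee for agents that took no part in the computation, in which the dimension enters only through logarithms (Corollary 4.8).

These are communication bounds. Unlike the method of [1], ours has inner loops and performs local computations with $m\times m$ matrices.

### 1.3 Organization

Section 2 introduces the random offsets and the anchored potential. Section 3 presents the method, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Model analysis

### 2.1 Blanket assumptions

Norms are Euclidean, and $\|v\|_B^2=v^\top Bv$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ is the trace norm.

**Assumption 1.** The agents know $n$, a point $x_0$, and numbers $L,G,\Delta,\nu_0$ such that:

1. every $\nabla f_i$ is $L$-Lipschitz;
2. $\Phi(x_0)\le\nu_0\le\inf\Phi+\Delta$;
3. $\|\nabla f_i(x)\|\le G$ for all $i$ whenever $\Phi(x)\le\nu_0+\Delta$.

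Such numbers exist under the smoothness and level-boundedness assumptions of [1].

**Definition 2.1.** A point $x$ is *$(\delta,\varepsilon)$-stationary* if
$$\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f_i(x): f_i(x)\ge\Phi(x)-\delta\}\big)\le\varepsilon .$$

Fix $0<\varepsilon\le G$, $0<\delta\le\Delta$ and a failure probability $\beta\in(0,1/2)$. Define

$$\eta=\frac\varepsilon G,\qquad \bar\delta=\min\Big\{\delta,\frac{G\varepsilon}{L}\Big\},\qquad \Lambda=\Big\lceil C_0\log\frac{nmK}{\beta}\Big\rceil,\qquad \rho=\frac{\bar\delta}{4\Lambda^2}.$$

Then $K=\Delta/(\bar\delta\eta)\ge1/\eta$. The absolute constant $C_0$ is taken so large that $e^{-\Lambda}$ is negligible against each fixed polynomial in $n,m,K,\Lambda,1/\beta$ that occurs below. The notation $\widetilde O$ hides powers of $\Lambda$.

### 2.2 Random offsets

Each agent privately draws an independent standard exponential variable $E_i$ and sets $\tilde f_i=f_i+\rho\Lambda\min\{E_i,\Lambda\}$. Thus $0\le\tilde f_i-f_i\le\bar\delta/4$. For a level $\nu\le\nu_0+\bar\delta$, write $x=x_0+\rho z/G$ and define

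$$u_i(z)=\frac{\tilde f_i(x)-\nu}{\rho},\qquad a_i(z)=\nabla u_i(z)=\frac{\nabla f_i(x)}G,\qquad y_i=e^{u_i},\qquad Z=\sum_i y_i .$$

Each $a_i$ is $\eta$-Lipschitz, because $L\rho/G^2\le\eta$.

We call $z$ *admissible* if $Z(z)\le1$. At such a point all $u_i\le0$, so $\Phi(x)\le\nu$ and $\|a_i(z)\|\le1$. Agent $i$ is *visible* at $z$ if $u_i(z)\ge-\Lambda$. At an admissible point, every visible agent satisfies

$$f_i(x)\ge\nu-\rho\Lambda-\bar\delta/4\ge\Phi(x)-\delta.\tag{2.1}$$

**Lemma 2.2.** Let $R\ge1$ and $k=\lceil8(m\log(3R)+\Lambda)\rceil$. With probability at least $1-(n+1)e^{-\Lambda}$, at most $k$ agents are visible at each admissible $z$ with $\|z\|\le R$, simultaneously for all levels $\nu$.

*Proof.* Consider first fixed reals $h_i$ and $Y_i=h_i+E_i$, with $n>k$. Condition on the index set of the $k$ largest values and on all other values, and let $\tau$ be the largest of the latter. The top $k$ variables are then independent, each conditioned to exceed $\tau$. By memorylessness, each is at most $\tau+2$ with probability at most $1-e^{-2}$. Hence
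$$\Pr\big[\text{more than $k$ of the $Y_i$ are within 2 of }\max_jY_j\big]\le(1-e^{-2})^k\le e^{-k/8}.$$

Take a $1$-net of the ball with at most $(3R)^m$ points. Except with probability $ne^{-\Lambda}$, no offset is truncated. Apply the bound above to $Y_i=u_i(z')/\Lambda$ at each net point $z'$. Except with a further probability $e^{-\Lambda}$, at most $k$ of the $u_i(z')$ lie within $2\Lambda$ of their maximum, for every $z'$. This event does not depend on $\nu$.

If $z$ is admissible and $\|z-z'\|\le1$, then $|u_i(z)-u_i(z')|\le2$ for all $i$. So $\max_ju_j(z')\le2$, while every agent visible at $z$ has $u_i(z')\ge-\Lambda-2$. Since $\Lambda+4\le2\Lambda$, there are at most $k$ such agents. ∎

### 2.3 Anchored potential

We add to $Z$ a penalty on changes of the weights. For $y,w>0$, let

$$\psi(y,w)=\sqrt{2(y^2+w^2)}-y-w,\qquad \pi(y,w)=y+y\,\partial_y\psi=\frac{\sqrt2\,y^2}{\sqrt{y^2+w^2}}.$$

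Then $\psi(y,y)=0$, $\pi(y,y)=y$, $0<\pi\le\sqrt2y$ and $0\le\partial_y\pi\le2\pi/y\le3$. Moreover,

$$\psi(y,w)=\frac{(y-w)^2}{\sqrt{2(y^2+w^2)}+y+w}\ge\frac13\big(\sqrt y-\sqrt w\big)^2.\tag{2.2}$$

Given positive *anchors* $w_{ij}$ for $0\le j<J$, define

$$V(z)=\sum_i\Big[y_i(z)+\frac1{2J}\sum_j\psi\big(y_i(z),w_{ij}\big)\Big]\ \ge\ Z(z).$$

The derivative of the $i$-th bracket with respect to $u_i$ is

$$p_i=\frac{y_i}2+\frac1{2J}\sum_j\pi(y_i,w_{ij})\in\Big[\frac{y_i}2,\frac{5y_i}4\Big],$$

and its second derivative is at most $2y_i$. We write

$$g=\nabla V(z)=\sum_ip_ia_i,\qquad A=I+\frac1\eta\sum_iy_ia_ia_i^\top .$$

**Lemma 2.3.** If $z$ is admissible and $\|s\|\le1/4$, then $V(z+s)\le V(z)+\langle g,s\rangle+3\eta\|s\|_A^2$.

*Proof.* The increment of $u_i$ is $\gamma_i=a_i^\top s+e_i$ with $|e_i|\le\eta\|s\|^2/2$, so $|\gamma_i|<0.3$. Over this range, the second derivative of the $i$-th bracket is at most $2e^{0.3}y_i\le3y_i$. The bracket therefore grows by at most
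$$p_i\gamma_i+\tfrac32y_i\gamma_i^2\le p_ia_i^\top s+3y_i(a_i^\top s)^2+\eta y_i\|s\|^2 .$$
Sum over $i$ and use $Z\le1$. ∎

### 2.4 Stationarity measure

The anchors only reweight the agents, so they do not bias the stationarity test.

**Lemma 2.4.** If $1/4\le Z(z)\le1$ and $\|g\|_{A^{-1}}\le\eta/36$, then $x=x_0+\rho z/G$ is $(\delta,\varepsilon)$-stationary.

*Proof.* Let $e=A^{-1}g/\eta$, so that $\|e\|\le\|e\|_A\le1/36$. Put $q_i=p_i-y_ia_i^\top e$. Then $0.47y_i\le q_i\le2y_i$, and
$$\sum_iq_ia_i=g-\eta(A-I)e=\eta e .$$
The invisible agents have total weight at most $2ne^{-\Lambda}\le\eta/100$. After they are deleted, the weights sum to at least $0.1$ and the weighted sum has norm at most $0.04\eta$. Normalize the weights, multiply by $G$, and use (2.1). ∎

## 3 Algorithm design

### 3.1 Network setting

Communication is synchronous, and local arithmetic is exact. We consider two models.

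**Broadcast channel.** In each round, any set of agents may *post* a message, and everyone receives all posts. Silence is free.

**Time-varying directed network.** Agents know their indices. In each round, every agent emits one message, which reaches its out-neighbors in that round's digraph. The digraph is unknown to the agents, and it may be chosen by an adversary who sees all states and messages.

**Assumption 2.** The agents know a bound $D$ on the dynamic diameter. That is, for all $t$ and all agents $i,j$, there are agents $i=i_0,\dots,i_D=j$ such that, for each $l$, either $i_l=i_{l-1}$ or $(i_{l-1},i_l)$ is an edge in round $t+l$.

For a fixed connected graph, $D$ can be taken to be its diameter.

### 3.2 Algorithmic framework

Let $\kappa=1/500$, and let $T=2^J$ be the least power of two exceeding $3/(\kappa^2\eta)$. Then $J\le\Lambda$.

A pair $(d,\theta)$ is called a *Newton pair* if there is a symmetric matrix $B\succeq I$ such that, with $d^\star=B^{-1}g/\eta$,

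$$\tfrac12A\preceq B\preceq2A,\qquad \|d-d^\star\|_B\le\kappa,\qquad \big|\theta-\|d^\star\|_B\big|\le\kappa.\tag{3.1}$$

All agents hold identical copies of $z$ and $\nu$, and all obtain identical answers in steps (b) and (c) below.

> **Algorithm 1: Dyadically Anchored Newton method.**
>
> Draw the offsets. Set $z_0=0$ and $\nu=\nu_0+\bar\delta$.
>
> A *phase* runs the following steps for $t=0,1,2,\dots$
>
> (a) Agent $i$ evaluates $y_i^t=y_i(z_t)$ and $a_i^t=a_i(z_t)$. It sets $w_{ij}=y_i^{2^j\lfloor t/2^j\rfloor}$ for $0\le j<J$. This defines $V_t$, $p_i^t$, $g_t$ and $A_t$.
>
> (b) Obtain $\hat Z$ with $|\hat Z-Z(z_t)|\le1/8$. If $\hat Z\le3/8$, lower $\nu$ by $\rho\log2$ and start a new phase from $z_t$.
>
> (c) Obtain a Newton pair $(d,\theta)$. If $\theta\le8\kappa$, output $x_0+\rho z_t/G$.
>
> (d) Set $z_{t+1}=z_t-\kappa d/(5\theta)$.

Anchor $j$ is thus refreshed every $2^j$ iterations.

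### 3.3 Implementation on a broadcast channel

Every posted coordinate is rounded to a multiple of $e^{-\Lambda}$.

**Sampled sums.** To estimate $\sum_iX_i$ within $\xi$, run rounds $l=0,1,\dots$. In round $l$, agent $i$ posts $X_i/\alpha_i$ with probability $\alpha_i=\min\{1,2^l\|X_i\|/\xi\}$. Let $N_l$ be the number of posts. Stop as soon as $2^l\ge16\sqrt{\Lambda(N_l+\Lambda)}$, and return the sum of that round's posts.

The estimate $\hat Z$ is a sampled sum of the $y_i^t$ with $\xi=1/8$.

**Gradient.** Use $\xi=\kappa\eta/(J+1)$. Let $\hat g_0$ be a sampled sum of the vectors $p_i^0a_i^0$. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and put $s=t-2^j$. Then $\hat g_t$ is $\hat g_s$ plus a sampled sum of the vectors $p_i^ta_i^t-p_i^sa_i^s$.

**Newton pair.** Agent $i$ posts $b_i=\sqrt{y_i^t/(\eta\alpha_i)}\,a_i^t$ with probability $\alpha_i=\min\{1,\Lambda^2y_i^t/\eta\}$. Set $B=I+\sum b_ib_i^\top$, where the sum runs over the posts. Return $d=B^{-1}\hat g_t/\eta$ and $\theta=\|d\|_B$.

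### 3.4 Implementation on a time-varying directed network

**Visible sums.** Every sum $\sum_iX_i$ needed here has $\|X_i\|\le2y_i^t$. Invisible agents contribute nothing. Visible agents round to multiples of $e^{-\Lambda}$, and the resulting integer vectors are added exactly by the protocol of Lemma 4.4. The error is at most $3n\sqrt m\,e^{-\Lambda}\le\xi_0:=e^{-\Lambda/2}$. The estimates $\hat Z$ and $\hat g_t$ are obtained in this way.

**Lazy weights.** Agent $i$ starts each phase with $\bar y_i=y_i^0$. It resets $\bar y_i=y_i^t$ whenever $y_i^t/\bar y_i\notin[1/2,2]$. The matrix
$$B_t=I+\frac1\eta\sum_i\bar y_ia_i^t(a_i^t)^\top$$
satisfies $\frac12A_t\preceq B_t\preceq2A_t$ and $I\preceq B_t\preceq(3/\eta)I$.

**Newton pair.** All agents keep a common matrix $P$ with spectrum in $[\eta/3,1]$, equal to $I$ at the start of each phase. An *attempt* starts from $d=0$ and $r=\hat g_t/\eta$, and repeats the following steps.

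1. Put $e=Pr/\|r\|_P$, so that $\|e\|\le1$. With one visible sum, compute $h$ with $\|h-B_te\|\le\xi_0/\eta$. Put $r'=r-\|r\|_Ph$.
2. If $\|r'\|_P\le\frac12\|r\|_P$, replace $(d,r)$ by $(d+Pr,r')$.
3. Otherwise the attempt *fails*. With $e'=Pr'/\|r'\|_P$, add $\frac18(ee'^\top+e'e^\top)$ to $P$, clip its eigenvalues to $[\eta/3,1]$, and start a new attempt.

When an attempt completes $\Lambda$ repetitions or reaches $r=0$, return $d$ and $\theta=\max\{0,\langle\hat g_t,d\rangle/\eta\}^{1/2}$.

## 4 Convergence analysis

### 4.1 Descent and stability of the weights

A *dyadic interval* has the form $[l2^j,(l+1)2^j]$ with integers $l,j\ge0$. For two iterations $s,t$ of one phase, let
$$H(s,t)=\sum_i\Big(\sqrt{y_i^t}-\sqrt{y_i^s}\Big)^2 .$$

**Lemma 4.1.** Suppose that Assumption 1 holds. As long as steps (b) and (c) are answered correctly, the following statements are true.

1. Every iterate is admissible, and every step has length at most $1/4$.
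2. Each phase has at most $T$ iterations, and there are at most $M:=1+3\Delta/\rho$ phases. In particular, $M=\widetilde O(\eta K)$ and $MT=\widetilde O(K)$.
3. The output is $(\delta,\varepsilon)$-stationary.
4. In each phase, the sum of $H(s,t)$ over all dyadic intervals $[s,t]$ of that phase is at most $6J$.

*Proof.* Initially $Z\le ne^{-3\Lambda^2}\le1$. The level is lowered only when $Z\le1/2$, and lowering it doubles $Z$. So each phase starts with $V_0(z_0)=Z(z_0)\le1$.

Let $z_t$ be admissible and $\theta>8\kappa$. By (3.1), $\|d^\star\|_B\ge\frac78\theta$ and $\|d\|_B\le\frac54\theta$. Hence
$$\langle g_t,d\rangle=\eta\, d^\top Bd^\star\ge\eta\|d^\star\|_B\big(\|d^\star\|_B-\kappa\big)\ge\eta\theta^2/2 .$$
The step $s=z_{t+1}-z_t$ satisfies $\|s\|\le\|s\|_B\le\kappa/4$. Lemma 2.3 and $A_t\preceq2B$ give
$$V_t(z_{t+1})-V_t(z_t)\le-\frac{\kappa\eta\theta}{10}+\frac{6\eta\kappa^2}{16}\le-0.4\,\kappa^2\eta .$$

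Passing from $V_t$ to $V_{t+1}$ refreshes the anchors $j$ with $2^j\mid t+1$, and their penalties at $z_{t+1}$ drop to zero. By (2.2),
$$V_{t+1}(z_{t+1})\le V_t(z_t)-0.4\,\kappa^2\eta-\frac1{6J}\sum_{j<J:\ 2^j\mid t+1}H(t+1-2^j,\,t+1).$$
Since $0<Z\le V$, induction proves admissibility. Telescoping gives $t\le2.5/(\kappa^2\eta)<T$ and statement 4.

At an admissible point, $\nu\ge\inf\Phi\ge\nu_0-\Delta$. The level is therefore lowered at most $2\Delta/(\rho\log2)$ times.

At termination, $Z\ge1/4$ and $\|g_t\|_{A_t^{-1}}\le\sqrt2\,\eta\|d^\star\|_B\le9\sqrt2\,\kappa\eta\le\eta/36$. Lemma 2.4 applies. ∎

Statement 4 is the purpose of the anchors. The squared changes of the weights are summable on all time scales at once, and both implementations rely on this.

### 4.2 Sampling errors

We use the following form of the matrix Bernstein inequality [21]. Let $Y_i$ be independent centered symmetric matrices of order at most $m+1$, with $\|Y_i\|\le R$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then, except with probability $2(m+1)e^{-\Lambda}$,

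$$\Big\|\sum_iY_i\Big\|\le2\sqrt{v\Lambda}+2R\Lambda.\tag{4.1}$$

By symmetric dilation, (4.1) also holds for vectors in $\mathbb R^m$ with $v=\sum_i\mathbb E\|Y_i\|^2$. In the next two lemmas we assume that every application of (4.1) succeeds. The union bound is taken in Theorem 4.6.

**Lemma 4.2.** Let $\Xi=\sum_i\|X_i\|\le3$ and $\kappa\eta/(J+1)\le\xi\le1$. A sampled sum has error at most $\xi$. It uses $O(\Lambda)$ rounds and $O(\Lambda^2(1+\Xi^2/\xi^2))$ posts.

*Proof.* In round $l$, let $\mu=\sum_i\alpha_i\le2^l\Xi/\xi$. By (4.1),
$$|N_l-\mu|\le2\sqrt{\mu\Lambda}+2\Lambda\le\mu/2+4\Lambda .$$

Agents with $\alpha_i=1$ cause no sampling error. Any other agent contributes a centered error of norm at most $2^{-l}\xi$ and variance at most $4^{-l}\xi^2\alpha_i$. The total sampling error is thus at most
$$2^{-l}\xi\big(2\sqrt{\mu\Lambda}+2\Lambda\big)\le8\cdot2^{-l}\xi\sqrt{\Lambda(N_l+\Lambda)} .$$
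In the final round this is at most $\xi/2$, and rounding adds less than $\xi/2$.

Since $N_l\le2^{l+1}\Xi/\xi+4\Lambda$, the procedure stops with $2^l=O(\Lambda(1+\Xi/\xi))$. Summing $N_l$ up to that round gives the bound on the posts. ∎

**Lemma 4.3.** The implementation of Section 3.3 answers steps (b) and (c) correctly. It uses $O(\Lambda)$ rounds per iteration and $\widetilde O(\eta^{-2})$ posts per phase.

*Proof.* We argue by induction over the iterations, so Lemma 4.1 applies to the run so far. Lemma 4.2 covers $\hat Z$.

The estimate $\hat g_t$ is composed of at most $J+1$ sampled sums, so $\|\hat g_t-g_t\|\le\kappa\eta$. Before rounding, $A_t^{-1/2}(B-A_t)A_t^{-1/2}$ is a sum of independent centered matrices to which (4.1) applies with $R=v=\Lambda^{-2}$. Indeed, $\|b_i\|^2\le\Lambda^{-2}$ whenever $\alpha_i<1$, and $\sum_i\alpha_ib_ib_i^\top\preceq A_t$. The norm of this sum is therefore at most $1/4$, and rounding adds less than $1/4$. Since $B\succeq I$, all of (3.1) follows. By (4.1) again, forming $B$ takes $O(\Lambda^2/\eta)$ posts per iteration, which is $\widetilde O(\eta^{-2})$ per phase.

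It remains to count the posts for the gradients. Let $s=t-2^j$ be as in Section 3.3. Anchors of index greater than $j$ are the same at times $s$ and $t$. Anchors of index at most $j$ are fresh at both times, so for them $\pi=y$. Hence $|p_i^t-p_i^s|\le2|y_i^t-y_i^s|$. By the Cauchy–Schwarz inequality and admissibility, $\sum_i|y_i^t-y_i^s|\le2\sqrt{H(s,t)}$. Also $\|a_i^t-a_i^s\|\le\eta2^j/4$. Therefore
$$\Xi_t:=\sum_i\|p_i^ta_i^t-p_i^sa_i^s\|\le4\sqrt{H(s,t)}+\eta2^j .$$

The intervals $[s,t]$ are distinct and dyadic, and each $j$ occurs at most $T/2^{j+1}$ times. Lemma 4.1 gives
$$\sum_{t\ge1}\Xi_t^2\le192J+\eta^2T^2=O(J).$$
The sum at $t=0$ has $\Xi\le5/4$. By Lemma 4.2, all sampled sums of the phase use $\widetilde O(T+\eta^{-2})$ posts. ∎

### 4.3 Aggregation and preconditioning

In a directed network, a contribution may arrive along many paths with an uncontrolled multiplicity. We work modulo a power of two, where any odd multiplicity suffices to make progress.

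**Lemma 4.4.** Suppose that Assumption 2 holds. Let each agent in a set $\mathcal S$ hold a vector $X_i\in(\mathbb Z/2^b)^m$, where only a bound $k\ge\max\{2,|\mathcal S|\}$ is publicly known. Then all agents can compute $\sum_{i\in\mathcal S}X_i$ deterministically in $O(D(b+\log k))$ rounds, with messages of $O\big(((m+k)b+k\log n)\log k\big)$ bits.

*Proof.* All agents keep an accumulator $Y=0$, residuals $r_i=1$ and weights $\omega_i=1$. A *packet* is a pair $(c,\sum_ic_ir_iX_i)$ with $c\in(\mathbb Z/2^b)^{\mathcal S}$, where $c$ is stored as a list of its nonzero entries. Sums of packets are packets. A packet *covers* $i$ if $c_i$ is odd.

If a family of packets covers $i$, then the sum of a uniformly random subfamily covers $i$ with probability $1/2$. So, for any nonnegative weights, some subfamily sum covers at least half of the weight that the family covers. It can be found by the method of conditional expectations. Repeating this with unit weights on the indices not yet covered compresses any family to at most $\lfloor\log_2k\rfloor+1$ packets with the same coverage.

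A *pass* consists of three steps.

1. Each $i\in\mathcal S$ creates the packet whose only nonzero coefficient is $c_i=1$. For $D$ rounds, every agent emits its family, adjoins the families it receives, and compresses. By Assumption 2, every family then covers $\mathcal S$.
2. Each agent forms a packet that covers at least half of $\sum_{i\in\mathcal S}\omega_i$. For $D$ rounds, every agent forwards the lexicographically largest such packet it has seen. All agents then hold the same packet.
3. All agents add its second component to $Y$, replace $r_i$ by $(1-c_i)r_i$, and halve $\omega_i$ whenever $c_i$ is odd.

The quantity $Y+\sum_ir_iX_i$ is invariant, and $r_i$ is always divisible by $1/\omega_i$. Each pass multiplies $\sum_{i\in\mathcal S}\omega_i$ by at most $3/4$. After $\lceil3(b+\log_2k)\rceil$ passes, $\omega_i\le2^{-b}$ for every $i\in\mathcal S$. Then these residuals vanish, and $Y$ is the required sum. ∎

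**Lemma 4.5.** If all visible sums have error at most $\xi_0$, the implementation of Section 3.4 answers steps (b) and (c) correctly. It uses $\widetilde O(1/\eta)$ visible sums per phase.

*Proof.* We again argue by induction over the iterations.

*Accuracy.* In a completed attempt, $\|r\|_P$ starts below $2/\eta$ and at least halves in each repetition. The errors in $h$ therefore contribute at most $4\xi_0/\eta^2$ to $\hat g_t/\eta-B_td-r$. The final residual has norm at most $\sqrt{3/\eta}\,2^{1-\Lambda}/\eta\le4\xi_0/\eta^2$. Consequently,
$$\|d-d^\star\|_{B_t}\le\|B_td-g_t/\eta\|\le9\xi_0/\eta^2\le\kappa .$$
Since $\|d^\star\|_{B_t}^2=\langle g_t,d^\star\rangle/\eta$, we also get $\big|\theta^2-\|d^\star\|_{B_t}^2\big|\le20\xi_0/\eta^3\le\kappa^2$. This proves (3.1).

*Variation of $B_t$.* Suppose that $\bar y_i$ is set at time $s$ and next reset at time $t$. The two weights differ by a factor of more than two, so
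$$|y_i^t-y_i^s|\le6\big(\sqrt{y_i^t}-\sqrt{y_i^s}\big)^2 .$$
Split $[s,t]$ into at most $2J$ dyadic intervals and apply the Cauchy–Schwarz inequality. Different resets of one agent use different dyadic intervals. By Lemma 4.1, the changes of all lazy weights in a phase total at most $6\cdot2J\cdot6J$. In each step, every matrix $a_ia_i^\top$ moves by at most $\eta/2$ in trace norm, and $\sum_i\bar y_i\le2$. Hence
$$\sum_t\|B_t-B_{t-1}\|_*\le72J^2/\eta+T.\tag{4.2}$$

*Failures.* Consider $\Psi=\operatorname{tr}(PB_t)-\log\det P-m$. It is nonnegative because $B_t\succeq I$, and it is at most $1/\eta$ at the start of a phase. As $\|P\|\le1$, changes of $B_t$ increase it in total by at most (4.2).

At a failure,
$$e'^\top(P^{-1}-B_t)e=\frac{\|r'\|_P}{\|r\|_P}+e'^\top(h-B_te)\ge0.45 .$$
The vectors $P^{-1/2}e$ and $P^{-1/2}e'$ have unit norm. So the updated matrix is $P^{1/2}(I+E)P^{1/2}$, with $\|E\|_F\le1/4$ and $\operatorname{tr}E=\frac14e'^\top P^{-1}e$. Since $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$, the update changes $\Psi$ by at most $-0.45/4+1/16=-1/20$.

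Clipping does not increase $\Psi$. Indeed, an eigenvalue $\lambda$ with unit eigenvector $v$ contributes $\lambda v^\top B_tv-\log\lambda$, which is convex in $\lambda$ and has its minimizer in $[\eta/3,1]$.

There are thus $O(J^2/\eta)$ failures per phase. At most $T$ attempts are completed, and each attempt uses at most $\Lambda$ sums. ∎

### 4.4 Communication complexity

**Theorem 4.6.** Suppose that Assumption 1 holds, $0<\varepsilon\le G$ and $0<\delta\le\Delta$. On a broadcast channel, with probability at least $1-\beta$, Algorithm 1 gives all agents the same $(\delta,\varepsilon)$-stationary point within $\widetilde O(K)$ rounds, and the total number of posts is
$$\widetilde O\Big(\frac{G^2\Delta}{\delta\varepsilon^2}+\frac{GL\Delta}{\varepsilon^3}\Big).$$
Each post has $O(m\Lambda)$ bits, and each agent evaluates its function and gradient $\widetilde O(K)$ times.

*Proof.* Up to the first failure of (4.1), Lemmas 4.1 and 4.3 apply. So (4.1) is used $O(\Lambda MT)$ times, each time conditionally on the past. All these applications succeed except with probability $O(\Lambda MTm\,e^{-\Lambda})\le\beta$. In that event there are $O(\Lambda MT)$ rounds and $M\cdot\widetilde O(\eta^{-2})=\widetilde O(K/\eta)$ posts. Every posted vector has norm $O(\eta^{-1/2})$, which gives the bit length. ∎

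**Theorem 4.7.** Suppose that Assumptions 1 and 2 hold, $0<\varepsilon\le G$ and $0<\delta\le\Delta$. On a time-varying directed network, with probability at least $1-\beta$, Algorithm 1 gives all agents the same $(\delta,\varepsilon)$-stationary point within
$$\widetilde O\Big(D\Big(\frac{L\Delta}{\varepsilon^2}+\frac{G\Delta}{\delta\varepsilon}\Big)\Big)$$
rounds, with messages of $\widetilde O(m)$ bits. Each agent evaluates its function and gradient $\widetilde O(K)$ times.

*Proof.* Apply Lemma 2.2 with $R=MT$, so that $k=O(m\Lambda)$. Its event has probability at least $1-\beta$ and depends only on the offsets. Assume that it holds.

By induction and Lemma 4.1, every iterate is admissible and has norm at most $R$. Every visible sum therefore has at most $k$ contributors. Its integer coordinates are $O(ne^\Lambda)$ in absolute value, so Lemma 4.4 with $b=O(\Lambda)$ recovers it exactly. This takes $O(D\Lambda)$ rounds with $O(m\Lambda^3)$-bit messages, whichever graphs the adversary chooses. By Lemma 4.5, there are $M\cdot\widetilde O(1/\eta)=\widetilde O(K)$ sums. ∎

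Silent agents do not influence a run on the broadcast channel. The leave-one-out argument of scenario theory [10] turns this into a guarantee for new agents.

**Corollary 4.8.** Let $f_1,\dots,f_{n+1}$ be i.i.d. random functions that are nonnegative, $L$-smooth and $G$-Lipschitz, with $f_i(x_0)\le\Delta$. Let $\hat x$ be the output of the method of Theorem 4.6 on the first $n$ agents, run with $\nu_0=\Delta$ and with the parameters for $n+1$ agents. Then
$$\Pr\Big[f_{n+1}(\hat x)>\max_{i\le n}f_i(\hat x)\Big]\le\beta+\widetilde O\Big(\frac{KG}{\varepsilon n}\Big).$$

*Proof.* Run the method on all $n+1$ agents, with the same private random bits. Call an agent *special* if it ever posts, or if it is the unique maximizer at the output. With probability at least $1-\beta$, the run ends with $\widetilde O(KG/\varepsilon)$ special agents. The method treats the agents symmetrically. Hence the probability that this happens and agent $n+1$ is special is $\widetilde O(KG/(\varepsilon n))$. If agent $n+1$ is not special, the two runs coincide and the displayed event does not occur. ∎

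## 5 Lower bounds

In this section, each agent accesses its own function through queries that return the value and the gradient. Local computation, shared randomness and message length are unrestricted. The output is announced by a designated agent and counts as one of its queries. We take $x_0=0$, and $c,C$ denote positive absolute constants.

Both constructions use blocks $x_1,\dots,x_N\in\mathbb R^k$ and hidden unit vectors $v_s=\sigma_s/\sqrt k$, where the signs $\sigma_{s,i}\in\{\pm1\}$ are independent and uniform. Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Put
$$r_s=\|x_s-v_s\|^2,\qquad \Gamma_s=\chi(8r_s).$$
A query *hits* block $s$ if $r_s<1/4$. This requires $\sigma_{s,i}x_{s,i}\le0$ to hold for fewer than $k/4$ indices $i$.

### 5.1 Number of transmitting agents

Define
$$F(x)=\sum_{s=1}^N\Big[\tfrac12\|x_s\|^2-\Gamma_s\big(\langle v_s,x_s\rangle+32(1-r_s)\big)\Big],$$
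$$\Theta_s=\chi\Big(16\sum_{l<s}r_l\Big),\qquad c_{s,i}(x)=\Theta_s-\sqrt k\,\sigma_{s,i}x_{s,i}.$$
There are $Nk+1$ agents. Agent $(s,i)$ holds $F+c_{s,i}$, and agent $0$ holds $F+c_0$ with $c_0=0$.

**Lemma 5.1.** Every $(1/32,1/10)$-stationary point of this instance hits all blocks.

*Proof.* Suppose that $x$ misses some block. Let $t$ be the first index with $\sum_{s\le t}r_s\ge1/8$, and put $Q=\sum_{s<t}r_s<1/8$. Let $\mu=\Phi(x)-F(x)\ge0$. A near-active agent has its term $c$ at least $\mu-1/32$. We construct a direction $d$ with $\|d\|\ge1/4$ along which every near-active function has derivative at most $-\|d\|^2+1/32$.

For $s<t$, take $d_s=v_s-x_s$. Here $\Gamma_s=1$ locally, so the $s$-th summand of $F$ has derivative $-65r_s$. For $s\le t$, the derivative of $\Theta_s$ is at most $64Q$. For $s>t$, both $\Theta_s$ and its gradient vanish. Whenever $d_s=v_s-x_s$, the linear part of $c_{s,i}$ has derivative
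$$-\big(1-\sqrt k\,\sigma_{s,i}x_{s,i}\big)\le-c_{s,i}(x).\tag{5.1}$$

*Case 1: $Q\ge1/16$.* Take $d_s=0$ for $s\ge t$, so that $\|d\|^2=Q$. By (5.1), the linear part of any near-active function has derivative at most $1/32$. The total derivative is at most $-65Q+64Q+1/32$, as required.

*Case 2: $Q<1/16$.* Now $\Theta_t=1$. Take $d_t=v_t-x_t$, so that $\|d\|^2\ge1/8$. For $s>t$, take $d_{s,i}=-x_{s,i}$ if $\sigma_{s,i}x_{s,i}<0$, and $d_{s,i}=0$ otherwise.

No $r_s$ increases along $d$, and the factor multiplying $\Gamma_s$ is positive on the support of $\Gamma_s$. So the $s$-th summand of $F$ has derivative at most $\langle x_s,d_s\rangle-\Gamma_s\langle v_s,d_s\rangle$. For $s>t$ this is at most $-\|d_s\|^2$. For $s=t$ it equals
$$-\|d_t\|^2+(1-\Gamma_t)\langle v_t,d_t\rangle\le-\|d_t\|^2+\mu,$$
because $\langle v_t,d_t\rangle=\frac1k\sum_ic_{t,i}(x)\le\mu$.

The linear part of every term $c$ has derivative at most $-c(x)$. This is (5.1) for $s\le t$, and it is immediate for $s>t$ and for $c_0$. A near-active function therefore has derivative at most $-\|d\|^2+\mu-(\mu-1/32)$.

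In both cases, every convex combination of near-active gradients has norm at least $\|d\|-1/(32\|d\|)\ge1/8$. ∎

**Theorem 5.2.** Suppose that $\delta\ge C\varepsilon^2/L$ and $C\delta\le\Delta\le c\,\delta G^2/\varepsilon^2$. There is a distribution on instances satisfying Assumption 1, with $n,m=\Theta(G^2\Delta/(\delta\varepsilon^2))$, for which the following holds. Let an algorithm on a broadcast channel make at most $\exp(cG^2/\varepsilon^2)$ queries and output a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$. Then the expected number of distinct agents that post is at least
$$c\,\frac{G^2\Delta}{\delta\varepsilon^2}.$$

*Proof.* *Scaling.* The functions above are $O(1)$-smooth, $\Phi(0)=1$, and $\Phi\ge\frac12\|x\|^2-34N$. On $\{\Phi\le71N\}$ their gradients are $O(\sqrt N+\sqrt k)$. Replace each function $f$ by $\alpha f(\cdot/\lambda)$, where $\alpha=32\delta$ and $\alpha/\lambda=10\varepsilon$. The smoothness constant becomes $O(\varepsilon^2/\delta)\le L$. Take $\nu_0=\alpha$, $N=\lfloor\Delta/(35\alpha)\rfloor$, and $k=\lfloor c_1G^2/\varepsilon^2\rfloor$ for a small absolute constant $c_1$. The hypotheses ensure that $1\le N\le k$, that $k$ is large, and that Assumption 1 holds. By Lemma 5.1, a successful run hits every block.

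*A modified run.* Fix $s$, the random bits, and all signs outside block $s$. Consider the run in which $\Gamma_s$ and all $\Theta_l$ with $l>s$ are replaced by zero. It coincides with the true run up to and including the choice of the first query that hits block $s$, so we stop it there. In this run, $\sigma_{s,i}$ affects only the function of agent $(s,i)$.

*Expose* $\sigma_{s,i}$ in the first round in which agent $(s,i)$, given the posts so far, would post for at least one value of its sign. The posts are determined by the exposed signs, and the unexposed signs remain independent and uniform. This has two consequences.

First, an agent posts in the round of its exposure with conditional probability at least $1/2$. By Azuma's inequality, the probability that $k/4$ signs are exposed while fewer than $k/16$ of their owners have posted is $e^{-\Omega(k)}$.

Second, a query is determined by the exposed signs and the querying agent's own sign. While fewer than $k/4$ signs are exposed, at least $3k/4-1$ signs are independent of the query. Each of them gives $\sigma_{s,i}x_{s,i}\le0$ with probability at least $1/2$. By Hoeffding's inequality, the query hits block $s$ with probability $e^{-\Omega(k)}$.

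*Conclusion.* Take a union bound over the queries. With probability at least $3/4$, block $s$ is not hit before $k/16$ of its agents have posted. The true run hits block $s$ with probability at least $1/2$. So at least $k/16$ of these agents post with probability at least $1/4$. Summing over $s$ gives an expectation of at least $Nk/64$. ∎

A broadcast channel can simulate any prescribed sequence of graphs. Theorem 5.2 therefore also bounds the number of agents that must send a message in any such network.

### 5.2 Number of rounds

**Theorem 5.3.** Let $N=\lfloor c\min\{L\Delta,G^2\}/\varepsilon^2\rfloor\ge2$, $\delta>0$, and let $D,Q\ge1$ be integers. There are a two-agent network satisfying Assumption 2 and a distribution on instances satisfying Assumption 1, with $m=O(N\log(NQ))$, for which the following holds. Every algorithm that makes at most $Q$ queries and outputs a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$ needs at least $(N-1)D$ rounds.

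*Proof.* Let $h(x)=\sqrt{1+\|x\|^2}$ and $\Gamma_0=1$. Define
$$F_s=h(x_s)+\Gamma_{s-1}\big(h(x_s-v_s)-h(x_s)-1\big)\ \ge0 .$$
The factor in parentheses lies in $[-2,0]$. The sums $F_{\rm odd}$ and $F_{\rm even}$ over odd and even $s$ are $O(1)$-smooth, and their gradients are bounded by some $W=O(\sqrt N)$. With one more variable $\tau\in\mathbb R$, put
$$f_1=F_{\rm odd}+W\tau,\qquad f_2=F_{\rm even}-W\tau .$$
Then $\Phi\ge0$ and $\Phi(0)\le N$. Let $F=F_{\rm odd}+F_{\rm even}$.

Suppose that the combination of $\nabla f_1$ and $\nabla f_2$ with weights $(1\pm\gamma)/2$ has norm at most $1/13$. Its $\tau$-component gives $|\gamma|W\le1/13$, and hence $\|\nabla F\|\le4/13$.

Now suppose that $x$ misses block $N$, and let $t$ be the first index with $r_t>1/8$. Then $\Gamma_{t-1}=1$. So $\nabla_{x_t}F$ equals $\nabla h(x_t-v_t)$ plus a nonnegative multiple of $x_t-v_t$, and its norm is at least $1/3>4/13$. Thus every point that is stationary with gradient tolerance $1/13$ hits block $N$, whatever the activity tolerance.

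Rescale as before, with $\alpha/\lambda=13\varepsilon$ and $\alpha=C\varepsilon^2/L$. Assumption 1 then holds with $\nu_0=\alpha N$.

Link the two agents only in rounds divisible by $D$. *Period $j$* is the time after exactly $j-1$ exchanges. Consider the modified run in which, during period $j$, every $F_s$ with $s>j$ is replaced by $h(x_s)$. By induction, during period $j$ the view of the holder of $F_j$ depends only on $v_1,\dots,v_j$. The view of the other agent depends only on $v_1,\dots,v_{j-1}$.

The true and modified runs can separate only if, in some period $j$, the holder of some $F_s$ with $s>j$ hits block $s-1$. By parity, that agent's view is independent of $v_{s-1}$. With fewer than $(N-1)D$ rounds, the output of the modified run is also independent of $v_N$. A query independent of $v_s$ hits block $s$ with probability at most $e^{-k/8}$. The success probability is therefore at most $(NQ+1)e^{-k/8}$, which is below $1/2$ for $k=\lceil C\log(NQ)\rceil$. ∎

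With $D=1$, Theorem 5.3 applies to the broadcast channel. For fixed $L,G,\Delta$ and $\delta=\varepsilon\to0$, the method of Theorem 4.6 is thus optimal in rounds and in posts simultaneously, up to logarithms.

## 6 Conclusion

The communication needed for nonconvex finite-max optimization depends on the number of agents only through logarithms. Under the criterion of [1], the worst-case cost is $\widetilde\Theta(\varepsilon^{-3})$ transmissions in total on a broadcast channel. On time-varying directed networks it is $\widetilde\Theta(D\varepsilon^{-2})$ rounds, and messages of $\widetilde O(m)$ bits suffice. Both upper bounds use a freedom that an average does not offer: slightly shifting or reweighting the agents preserves a stationarity certificate.

We have not optimized the logarithmic factors or the local computation, and the method needs the problem parameters in advance. The optimal number of transmissions when $n$ or $m$ is smaller than in Theorem 5.2 is not determined here.
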